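# Stronger (ℓ, S) inequalities and a sharp limit on compact relaxations for the static joint chance-constrained lot-sizing problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider static uncapacitated lot-sizing with a joint chance constraint, finitely many demand scenarios and nonnegative costs. We introduce valid inequalities in the production, setup and scenario variables that imply the CC-$(\ell,S)$ inequalities of Zhang, Gao and Luedtke. Unlike those, they give the convex hull of the production and setup variables for every feasible binary choice of scenarios. We also give a polynomial-size formulation that includes inventories, needs no Wagner-Whitin condition, and keeps its optimal value when the setup variables are relaxed. For every $\rho>1$, its linear relaxation can be rounded to a randomized plan whose risk is at most $\rho$ times the tolerance and whose expected cost is at most $\kappa(\rho)=\rho\ln\frac{\rho}{\rho-1}$ times the relaxation value. The new inequalities give the same guarantee for production and setup costs, whereas the CC-$(\ell,S)$ inequalities give no constant factor. We prove unconditionally that no polynomial-size linear relaxation, chosen independently of the costs, approximates the convex hull with a better pair of factors. Assuming the Unique Games Conjecture, for which a proof has recently been posted, beating $\kappa(\rho)$ is also NP-hard.

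**Mathematics Subject Classification** 90C11 · 90C15 · 90B30 · 68Q17

## 1 Introduction

In uncapacitated lot-sizing [22], a planner decides when to set up and how much to produce, so that demand is met at the least total setup, production and holding cost. In the static stochastic version (SLS), demand is random and the whole schedule is fixed in advance. The schedule must avoid a shortage throughout the horizon with probability at least $1-\varepsilon$.

With finitely many scenarios, this requirement is modeled by one binary variable per scenario. The standard strengthening uses mixing inequalities [11] or the related extended formulation of [18]. These tools treat one period at a time and ignore setups. For deterministic lot-sizing, setups are handled completely by the $(\ell,S)$ inequalities [1] and by the facility location and shortest path formulations [7, 16].

The SLS problem goes back to [3], and the formulation of [18] was applied to it in [10]. Liu and Küçükyavuz [17] combined mixing with setups, and their inequalities give the convex hull when $\varepsilon=0$. For a two-stage variant with Wagner-Whitin-type costs, [24] gives a separate tight formulation for each fixed set of scenarios. The closest work is that of Zhang, Gao and Luedtke [25], whose Theorem 1 states that their CC-$(\ell,S)$ inequalities yield a valid model. They observe that these inequalities do not give the convex hull even when the scenario variables are fixed. They also give an extended formulation, prove it valid under a modified Wagner-Whitin condition, and ask whether that condition can be weakened.

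We strengthen Theorem 1 of [25] and determine how far such a strengthening can go. For $\rho>1$ let

$$\kappa(\rho)=\rho\ln\frac{\rho}{\rho-1}.$$

For example, $\kappa(2)<1.39$, and $\kappa(\rho)=\rho$ at $\rho=e/(e-1)$.

- Theorem 1 gives valid inequalities that imply the CC-$(\ell,S)$ inequalities. They describe the convex hull of the production and setup variables for each feasible binary scenario vector. Moreover, any fractional solution dominates a convex combination of plans once production and setups are scaled by $\kappa(\rho)$ and the scenario variables by $\rho$.
- Theorem 2 extends this guarantee to inventories through a polynomial-size formulation, for arbitrary nonnegative costs.
- Theorem 3 shows that any linear relaxation with a factor below $\kappa(\rho)$ needs $2^{(mT)^{\Omega(1)}}$ inequalities on some instances with $m$ scenarios and $T$ periods.
- Theorem 4 gives the matching hardness result for randomized plans. It assumes the Unique Games Conjecture [12], a proof of which is given in the recent preprint [20]. No other result depends on this.

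Several ideas are borrowed. Rounding at a random threshold was used for segment stabbing by Kovaleva and Spieksma [15] and for lot-sizing with market choice by Geunes et al. [9]. Xie and Ahmed [23] obtained bicriteria guarantees for chance-constrained covering by scaling. Our hard instances encode segment stabbing, for which Elbassioni, Gajjala and Ray [6] derived from Unique Games that the factor $e/(e-1)$ is optimal. Thus, at $\rho=e/(e-1)$, the hardness of the underlying stabbing problem is theirs. We need every $\rho$ and a bound on extended formulations, so we give a separate reduction. It uses the junta method of [4, 5, 13], and it is transferred to linear programs in the spirit of [2].

Section 2 reviews the model and presents the inequalities. Section 3 gives the extended formulation, Sect. 4 proves the lower bounds, and Sect. 5 concludes.

**Notation.** We write $[a,b]$ for the integers from $a$ to $b$, except where a real interval is clear from context, and $[a]^+=\max\{a,0\}$. For a production vector $x$, let $X_t=\sum_{i\le t}x_i$ and $X_0=0$. The *size* of a polyhedron is the least number of inequalities in an extended formulation of it.

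## 2 Formulations

### 2.1 SLS formulation

Let $\Omega$ be a set of $m$ scenarios. Scenario $\omega$ has probability $\pi_\omega$ and cumulative demands $0=D_{\omega0}\le D_{\omega1}\le\dots\le D_{\omega T}$. Put $\bar D_{t\ell}=\max_\omega(D_{\omega\ell}-D_{\omega,t-1})$ and $M_t=\bar D_{tT}$. Given $\varepsilon\in(0,1)$ and costs $\alpha,\beta,h\ge0$, the SLS problem is

$$\min\ \alpha^\top x+\beta^\top y+\sum_\omega\pi_\omega h^\top s_\omega \tag{1}$$

$$X_t\ge D_{\omega t}(1-z_\omega),\qquad t\in[1,T],\ \omega\in\Omega \tag{2}$$

$$\pi^\top z\le\varepsilon \tag{3}$$

$$s_{\omega t}\ge X_t-D_{\omega t},\quad s_{\omega t}\ge0,\qquad t\in[1,T],\ \omega\in\Omega \tag{4}$$

$$0\le x_t\le M_ty_t,\quad 0\le y_t\le1,\quad 0\le z_\omega\le 1,\qquad t\in[1,T],\ \omega\in\Omega \tag{5}$$

with $y$ and $z$ binary. Let $P$ be its feasible region.

A *plan* is a pair $(x,y)$ with $x\ge0$, $y$ binary, and $x_t=0$ whenever $y_t=0$. It *meets* $\omega$ if $X_t\ge D_{\omega t}$ for all $t$. Its *risk* is the total probability of the scenarios it does not meet. Its inventories are $[X_t-D_{\omega t}]^+$, and its cost is (1). A *randomized plan* is drawn from finitely many plans, independently of demand. Its cost and risk are the expected values.

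For each $t$, order the scenarios as $\sigma^t_1,\dots,\sigma^t_m$ by nonincreasing $D_{\omega t}$, and write $D^t_j=D_{\sigma_j^t t}$. Let $q_t^*$ be the least $q$ with $\sum_{j\le q}\pi_{\sigma^t_j}>\varepsilon$. Then $Q_t=D^t_{q_t^*}$ is the $(1-\varepsilon)$-quantile of cumulative demand, and every point of $P$ satisfies $X_t\ge Q_t$. Let $P^0\supseteq P$ be obtained by replacing (3) with these quantile bounds. Let $C$ be the sum of $\operatorname{conv}(P^0)$ and the nonnegative orthant. The projections of these sets onto $(x,y,z)$ are denoted by $\bar P$, $\bar P^0$ and $\bar C$.

For binary $z$ define

$$\Delta_t(z)=\max\big(\{Q_t\}\cup\{D_{\omega t}:z_\omega=0\}\big).$$

This sequence is nondecreasing in $t$, with $\Delta_0(z)=0$. The bound $D_{\omega\ell}\le D_{\omega,t-1}+\bar D_{t\ell}$ holds for every scenario, and hence also for the quantiles. Therefore

$$\Delta_\ell(z)\le\Delta_{t-1}(z)+\bar D_{t\ell},\qquad 1\le t\le\ell\le T. \tag{6}$$

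A *$z$-plan* is a plan with $X_t\ge\Delta_t(z)$ for all $t$ and $X_T=\Delta_T(z)$. By (6) it satisfies $x_t\le M_ty_t$, so $(x,y,z)\in\bar P^0$.

**Definition 1** A set $K\supseteq P$ is a *$(c,\rho)$-relaxation* if $(cx,cy,cs,\rho z)\in C$ for every $(x,y,s,z)\in K$. Likewise, $K\supseteq\bar P$ is a $(c,\rho)$-relaxation if $(cx,cy,\rho z)\in\bar C$ for every $(x,y,z)\in K$.

A point of such a relaxation that satisfies (3) thus yields a randomized plan of risk at most $\rho\varepsilon$ whose cost is at most $c$ times that of the point. In the space $(x,y,z)$ this refers to production and setup costs.

### 2.2 The CC-(ℓ, S) inequalities

The model of [25] has additional variables $w^t_j\in[0,1]$, $j\in[1,q_t^*-1]$, that are nonincreasing in $j$ and satisfy $w^t_j\le z_{\sigma^t_j}$. For $\ell\in[1,T]$, $S\subseteq[1,\ell]$ and $\bar S=[1,\ell]\setminus S$, the CC-$(\ell,S)$ inequality is

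$$\sum_{t\in\bar S}x_t+\sum_{t\in S}\bar D_{t\ell}\,y_t+\sum_{j=1}^{q_\ell^*-1}(D^\ell_j-D^\ell_{j+1})w^\ell_j\ge D^\ell_1. \tag{7}$$

These inequalities can be arbitrarily weak, even at binary $z$.

**Example 1** Let $T=2$ and $M>1$. Cumulative demand is $(1,M^2+1)$ with probability $\varepsilon$ and $(1,M+1)$ otherwise. The point $x=(1,M)$, $y=(1,1/M)$, $z=(1,0)$, with every $w$ variable equal to 1, satisfies (2), (3), (5) and (7). It has $x_1+My_2=2$, while $x_1+My_2\ge M+1$ holds on $\bar C$. So, whatever $\rho$ is, Definition 1 requires $c\ge(M+1)/2$.

### 2.3 The (γ, ℓ, S) inequalities for SLS

Our inequalities are obtained by putting a price $\gamma_\omega\ge0$ on discarding scenario $\omega$. Define

$$G_t(\gamma)=\min_{z\in\{0,1\}^m}\{\Delta_t(z)+\gamma^\top z\}=\min_{j\in[1,q_t^*]}\Big\{D^t_j+\sum_{i<j}\gamma_{\sigma^t_i}\Big\}. \tag{8}$$

To see the second equality, take the least $j$ such that $z_{\sigma_j^t}=0$ or $j=q_t^*$. Then $\Delta_t(z)=D_j^t$, and the cheapest $z$ with this $j$ discards exactly the first $j-1$ scenarios. The first expression shows that $0=G_0(\gamma)\le\dots\le G_T(\gamma)$.

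**Definition 2** For $\gamma\in\mathbb R^m_+$, $\ell\in[1,T]$ and $S\subseteq[1,\ell]$, the *$(\gamma,\ell,S)$ inequality* is

$$\sum_{t\in\bar S}x_t+\sum_{t\in S}\big(G_\ell(\gamma)-G_{t-1}(\gamma)\big)y_t+\gamma^\top z\ge G_\ell(\gamma). \tag{9}$$

Let $K_1$ be the set of $(x,y,z)$ that satisfy (5) and all inequalities (9).

For deterministic cumulative demands $0=\Delta_0\le\dots\le\Delta_T$, the classical $(\ell,S)$ inequalities are

$$\sum_{t\in\bar S}x_t+\sum_{t\in S}(\Delta_\ell-\Delta_{t-1})y_t\ge\Delta_\ell. \tag{10}$$

Together with $x\ge0$, $0\le y\le1$ and $X_T=\Delta_T$, they describe the convex hull of the plans with $X_t\ge\Delta_t$ for all $t$ and $X_T=\Delta_T$ ([1]; see also [21, Chapter 7]). We need the following variant.

**Lemma 1** *Suppose $(x,y)\ge0$ satisfies all inequalities (10), and $x_t=0$ whenever $y_t=0$. Then there is a randomized plan $(\hat x,\hat y)$ with $\hat X_t\ge\Delta_t$, $\hat X_T=\Delta_T$, $\mathbb E\hat x_t\le x_t$ and $\mathbb E\hat y_t=\min\{y_t,1\}$ for all $t$.*

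**Proof** Capping $y$ at 1 preserves (10). Indeed, if $t$ is the first member of $S$ with $y_t\ge1$, the terms before $t$ sum to at least $\Delta_{t-1}$, and term $t$ becomes $\Delta_\ell-\Delta_{t-1}$. So assume $y\le1$.

Add a period with $\Delta_{T+1}=H$, $y_{T+1}=1$ and $x_{T+1}=H-X_T$, where $H$ is large. If $T+1\in S$, the $(T+1,S)$ inequality follows from the $(T,S\setminus\{T+1\})$ inequality. Otherwise it reads $\sum_{t\in S}(H-\Delta_{t-1})y_t\ge\sum_{t\in S}x_t$, which holds for large $H$. By [1], the extended point is a convex combination of plans. In each of them, delete the last period and replace $\hat X_t$ by $\min\{\hat X_t,\Delta_T\}$. This does not increase any $\hat x_t$. □

**Theorem 1**

(i) *The $(\gamma,\ell,S)$ inequalities are valid for $P^0$, and hence for SLS.*

(ii) *Every point of $K_1$ can be completed by variables $w$ as in Sect. 2.2 so that all CC-$(\ell,S)$ inequalities hold.*

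(iii) *For every binary $\bar z$ that satisfies (3),*
$$\{(x,y):(x,y,\bar z)\in K_1\}=\operatorname{conv}\{(x,y):(x,y,\bar z)\in\bar P\}.$$

(iv) *For every $\rho>1$, the set $K_1$ is a $(\kappa(\rho),\rho)$-relaxation.*

**Proof** (i) A point of $P^0$ satisfies $X_t\ge\Delta_t(z)$, so $X_t+\gamma^\top z\ge G_t(\gamma)$ for all $t$. If there is no setup in $S$, then $\sum_{t\in\bar S}x_t=X_\ell$ and (9) follows. Otherwise let $t$ be the first setup in $S$. The left side of (9) is then at least
$$X_{t-1}+\gamma^\top z+G_\ell(\gamma)-G_{t-1}(\gamma)\ge G_\ell(\gamma).$$

(ii) Set $w^t_j=\min_{i\le j}z_{\sigma^t_i}$ and fix $\ell$. Starting from $\gamma=0$, for each $j<q_\ell^*$ add $D^\ell_j-D^\ell_{j+1}$ to the price of one scenario that attains the minimum defining $w^\ell_j$. Then $\gamma^\top z$ equals the $w$-term of (7). Also $\sum_{i<j}\gamma_{\sigma^\ell_i}\ge D^\ell_1-D^\ell_j$ for $j\le q^*_\ell$, so $G_\ell(\gamma)=D^\ell_1$ by (8). Finally, (6) and (8) give $G_\ell(\gamma)-G_{t-1}(\gamma)\le\bar D_{t\ell}$. Hence (9) implies (7).

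Parts (iii) and (iv) rest on a common step. Let $(x,y,z)\in K_1$ and $0\le\theta<1$. Define $z^\theta_\omega=1$ if $z_\omega>\theta$ and $z^\theta_\omega=0$ otherwise, and write $\Delta_t=\Delta_t(z^\theta)$. Whenever $\Delta_t>Q_t$, choose a scenario $\omega(t)$ with $z_{\omega(t)}\le\theta$ and $D_{\omega(t)t}=\Delta_t$. Fix $\ell$ and let

$$\gamma_\omega=\sum_{t\le\ell:\ \omega(t)=\omega}(\Delta_t-\Delta_{t-1}). \tag{11}$$

We claim that $G_t(\gamma)=\Delta_t$ for $t\le\ell$. Since $\gamma^\top z^\theta=0$, we have $G_t(\gamma)\le\Delta_t$. Conversely, let $z'$ be binary, and let $i\in[0,t]$ be the last index with $\Delta_i\le\Delta_t(z')$. Each $i'\in[i+1,t]$ satisfies
$$\Delta_{i'}>\Delta_t(z')\ge\Delta_{i'}(z')\ge Q_{i'}.$$
So $\omega(i')$ is defined and $z'_{\omega(i')}=1$. Hence $\gamma^\top z'\ge\Delta_t-\Delta_i\ge\Delta_t-\Delta_t(z')$, which proves the claim.

By (11), $\gamma^\top z\le\theta\Delta_\ell$. Inequality (9) therefore shows that $(x,y)/(1-\theta)$ satisfies (10), for every $\ell$ and $S$. Lemma 1 gives a randomized $z^\theta$-plan with

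$$\mathbb E\hat x_t\le\frac{x_t}{1-\theta},\qquad \mathbb E\hat y_t=\min\Big\{\frac{y_t}{1-\theta},1\Big\},\qquad t\in[1,T]. \tag{12}$$

(iii) Take $z=\bar z$ and $\theta=0$. Then $z^\theta=\bar z$, $\mathbb E\hat y=y$ and $\mathbb E\hat x_t\le x_t\le M_ty_t$. Choose $\lambda_t\in[0,1]$ with $x_t=(1-\lambda_t)\mathbb E\hat x_t+\lambda_tM_ty_t$, and replace $\hat x_t$ by $(1-\lambda_t)\hat x_t+\lambda_tM_t\hat y_t$. The resulting plans are feasible with $\bar z$ and have mean $(x,y)$. The reverse inclusion follows from (i).

(iv) By (12), the point $\big(\frac{x}{1-\theta},\frac{y}{1-\theta},z^\theta\big)$ lies in the convex set $\bar C$. Average it over $\theta$ uniform on $[0,1/\rho]$. The mean of $1/(1-\theta)$ is $\kappa(\rho)$, and the mean of $z^\theta_\omega$ is at most $\rho z_\omega$. □

**Remark 1** The inequalities of [17, Proposition 3.2] are also implied. They start from mixing inequalities $X_t+(\gamma^t)^\top z\ge b_t$ for $t=\ell$ and for $t+1\in S$, where $b_\ell=D^\ell_1$ and $b_0=0$. They use the componentwise maximum $\gamma$ of the $\gamma^t$, setup coefficients $b_\ell-b_{t-1}$ and right side $b_\ell$. Since $G_t(\gamma)\ge b_t$ and $G_\ell(\gamma)=b_\ell$, inequality (9) is at least as strong.

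For a given point, the proof of Theorem 1 uses only $O(mT)$ price vectors. This leads to the following polynomial-time procedure.

**Algorithm 1** Separation at a point $(x,y,z)$ satisfying (5)

1. For each $\ell$, form the vector $\gamma$ from the proof of part (ii), and the vectors (11) for $\theta\in\{0\}\cup\{z_\omega:z_\omega<1\}$.
2. For each such pair $(\gamma,\ell)$, let $S=\{t\le\ell:(G_\ell(\gamma)-G_{t-1}(\gamma))y_t<x_t\}$.
3. Output those of the resulting inequalities (9) that are violated.

We do not claim that this separates the whole family. However, if it outputs nothing, every inequality used in the proof holds, so the conclusions of (ii)–(iv) apply to the point.

## 3 An extended formulation of SLS for arbitrary nonnegative costs

Scaling production by a constant can multiply inventory by much more. To control holding costs, we record when each layer of cumulative demand is produced.

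Let $0=\lambda_0<\dots<\lambda_N$ be the distinct values of the $D_{\omega t}$, so that $N\le mT$. *Layer* $n$ is the real interval $(\lambda_{n-1},\lambda_n]$, and $a_n$ is its length. The variable $u_{tn}\ge0$ is the fraction of layer $n$ produced in period $t$. Set $u_{t0}=0$ and write $U_{tn}=\sum_{i\le t}u_{in}$. With further variables $v_{tn}\ge0$, impose for all $t$, $n$ and $\omega$:

$$v_{tn}\ge u_{tn}-u_{t,n-1},\qquad \sum_{n}v_{tn}\le y_t \tag{13}$$

$$U_{tn}\ge1-z_\omega\ \text{ if }\lambda_n\le D_{\omega t},\qquad U_{tn}\ge1\ \text{ if }\lambda_n\le Q_t \tag{14}$$

$$x_t\ge\sum_na_nu_{tn},\qquad s_{\omega t}\ge\sum_{n:\ \lambda_n>D_{\omega t}}a_nU_{tn}. \tag{15}$$

Constraints (13) say that a setup produces one run of consecutive layers. Constraints (14) require the layers to be ready on time, and (15) accounts for production and inventory.

Let L-SLS be SLS with (13)–(15) added. It has $O(mT^2)$ variables and polynomially many constraints. Let $K_2$ be the projection onto $(x,y,s,z)$ of the polyhedron defined by (2), (4), (5) and (13)–(15).

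**Theorem 2** *We have $P^0\subseteq K_2$, so L-SLS is a valid model for SLS. Its optimal value does not change when integrality of $y$ is dropped. For every $\rho>1$, the set $K_2$ is a $(\kappa(\rho),\rho)$-relaxation.*

**Proof** Given a point of $P^0$, let $u_{tn}$ be the fraction of layer $n$ that lies in $(X_{t-1},X_t]$. As a function of $n$ it is unimodal and at most $y_t$, so (13) holds with $v_{tn}=[u_{tn}-u_{t,n-1}]^+$. Since $U_{tn}$ is the fraction of layer $n$ in $(0,X_t]$, constraints (14) and (15) hold as well.

Now take a point of $K_2$ and $0\le\theta<1$, and write $\Delta_t=\Delta_t(z^\theta)$. We construct a randomized $z^\theta$-plan, with inventories $\hat s$, such that

$$\mathbb E(\hat x,\hat y,\hat s)\le(x,y,s)/(1-\theta). \tag{16}$$

For an interval $I\subseteq[1,N]$, let $\phi_{tI}$ be the measure of the set of $\tau\ge0$ for which $I$ is a maximal interval of $\{n:u_{tn}>\tau\}$. Then

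$$\sum_{I\ni n}\phi_{tI}=u_{tn},\qquad \sum_I\phi_{tI}=\sum_n[u_{tn}-u_{t,n-1}]^+\le y_t. \tag{17}$$

Consider the covering problem whose rows are the layers with $\lambda_n\le\Delta_T$. Row $n$ has deadline $t(n)=\min\{t:\lambda_n\le\Delta_t\}$. Column $(t,I)$ covers row $n$ if $n\in I$ and $t\le t(n)$. By (14) and (17), $\phi/(1-\theta)$ is a fractional cover.

Deadlines are nondecreasing, so each column covers consecutive rows and the matrix is totally unimodular. Hence there is a random integer cover $\hat\phi$ with $\mathbb E\hat\phi\le\phi/(1-\theta)$.

Assign each row to one column of this cover that covers it. Let $\hat u_{tn}$ indicate that row $n$ is assigned to a column of period $t$. Set $\hat x_t=\sum_na_n\hat u_{tn}$, and let $\hat y_t=1$ exactly when $\hat x_t>0$. This is a $z^\theta$-plan. By (17), $\mathbb E\hat u\le u/(1-\theta)$ and $\mathbb E\hat y\le y/(1-\theta)$. The layers below $D_{\omega t}$ have total length $D_{\omega t}$, so
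$$[\hat X_t-D_{\omega t}]^+\le\sum_{n:\ \lambda_n>D_{\omega t}}a_n\sum_{i\le t}\hat u_{in}.$$
Together with (15), this proves (16).

If $z$ is binary and satisfies (3), then (16) with $\theta=0$ gives a solution of SLS that costs no more than the given point. Averaging over $\theta$ as in Theorem 1(iv) proves the last statement. □

**Corollary 1** *Let the data and $\rho>1$ be rational, and let $\mathrm{LP}$ be the value of the linear relaxation of L-SLS. In polynomial time one can find*

(a) *a randomized plan with risk at most $\rho\varepsilon$ and cost at most $\kappa(\rho)\,\mathrm{LP}$;*

(b) *a single plan with risk at most $\rho\varepsilon$ and cost at most $\frac{\rho}{\rho-1}\mathrm{LP}$.*

**Proof** Solve the relaxation. There are at most $m+1$ distinct vectors $z^\theta$. For each of them, find an optimal vertex of the covering problem above, where column $(t,I)$ costs
$$\beta_t+\sum_{n\in I}a_n\Big(\alpha_t+\sum_{i\ge t}h_i\sum_{\omega:\ D_{\omega i}<\lambda_n}\pi_\omega\Big).$$
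By (15) and (17), the resulting plan costs at most $\mathrm{LP}/(1-\theta)$. Its risk is at most $\pi^\top z^\theta$. For (a), draw $\theta$ uniformly from $[0,1/\rho]$. For (b), take $\theta=1/\rho$. □

## 4 Optimality of the factor κ(ρ)

**Theorem 3** *Let $\rho>1$, $0<c<\kappa(\rho)$ and $\varepsilon\in(0,1)$. There are a constant $a>0$ and SLS instances with arbitrarily large $mT$ for which every polyhedral $(c,\rho)$-relaxation has size at least $2^{(mT)^a}$.*

**Theorem 4** *Assume the Unique Games Conjecture, and let $\rho>1$ and $0<c<\kappa(\rho)$. For some fixed $\varepsilon$, it is NP-hard to distinguish SLS instances of optimal value at most 1 from those in which every randomized plan of risk at most $\rho\varepsilon$ costs more than $c$. This holds even when $h=0$ and $\alpha$ is decreasing.*

The instances of Theorem 4 satisfy the modified Wagner-Whitin condition of [25]. Since $\kappa(\rho)\to\infty$ as $\rho\to1$, the theorem also shows that, under the conjecture, approximating SLS itself within any constant is NP-hard.

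### 4.1 The instances

Both theorems use one construction. For a large integer $k$, let $j_0=\lceil(1-1/\rho)k\rceil$ and

$$p_j=\frac kj-\frac k{j+1},\qquad W=\sum_{j=j_0}^{k-1}p_j\Big(1-\frac{j-1}k\Big).$$

As $k\to\infty$, we have $k/j_0\to\rho/(\rho-1)$ and
$$W\to\int_{1-1/\rho}^1\frac{1-v}{v^2}\,dv=\frac1{\rho-1}-\ln\frac\rho{\rho-1}.$$
Hence $k/j_0-\rho W\to\kappa(\rho)$. Fix $k$ with $2\le j_0<k$ and a rational $\delta\in(0,1)$ such that

$$V:=(1-\delta)^3\,k/j_0>c(1+\delta)+\rho(W+\delta). \tag{18}$$

Note that $V<k$ and $\sum_{j=j_0}^{k-1}p_j<k$.

A *star system* with $r$ arms consists of a finite set $B$, a label set $[1,R]$ and a finite list of *stars* $e=((b_1,\tau_1),\dots,(b_r,\tau_r))$. Here $b_i\in B$ and $\tau_i$ is a permutation of the labels. A labeling $f:B\to[1,R]$ *satisfies* $e$ if the labels $\tau_i(f(b_i))$ are all equal. A distribution $\nu$ on the stars is *$\eta$-sound* if
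$$\nu\{e:\tau_i(f(b_i))=\tau_{i'}(f'(b_{i'}))\}\le\eta$$
for all $i\ne i'$ and all labelings $f,f'$. Let $\mu_q$ be the distribution of a random subset of $[1,R]$ that contains each label independently with probability $q$.

Given a star system, form a horizon with one *block* of $k!$ consecutive periods for each pair $(b,\varphi)$, where $b\in B$ and $\varphi:[1,R]\to\mathbb Z_k$. For each $j\in[j_0,k]$, partition every block into intervals of length $j$, called *$j$-cells*. For a $j$-cell $I$, let $\tilde I\subseteq\mathbb Z_k$ be its set of $j$ residues modulo $k$.

Each scenario *owns* a collection of cells.

- Scenario $0$ owns all $k$-cells.
- There is a scenario $(e,j,U)$ for each star $e$, each $j\in[j_0,k-1]$ and each $U\subseteq[1,R]$. It owns all $k$-cells. For each arm $i$ and each $\varphi$, it also owns those $j$-cells $I$ of block $(b_i,\varphi)$ for which $\varphi(\tau_i^{-1}(U))\subseteq\tilde I$.

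With $\Lambda=\lceil kT/\delta\rceil$ and $\max\emptyset=0$, define
$$D_{\omega t}=\max\{\Lambda^i:\ \omega\text{ owns a cell }[i,i']\text{ with }i'\le t\},\qquad \alpha_t=\frac{\delta}{T\Lambda^t}.$$
The probabilities will be chosen later. We use the linear forms
$$Y_b(y)=\frac{k^{1-R}}{k!}\sum_\varphi\ \sum_{t\in\text{block }(b,\varphi)}y_t,\qquad Z_e(z)=\sum_{j=j_0}^{k-1}\sum_Up_j\,\mu_{(j-1)/k}(U)\,z_{(e,j,U)},$$
and, for a distribution $\nu$ on the stars,
$$F_\nu(x,y)=\alpha^\top x+\mathbb E_{e\sim\nu}\Big[\frac1r\sum_{i=1}^rY_{b_i}(y)\Big],\qquad Z_\nu(z)=\mathbb E_{e\sim\nu}Z_e(z).$$
Call $(x,y,z)$ *admissible* if $z$ is binary, $z_0=0$, and $(x,y)$ is a plan that meets every $\omega$ with $z_\omega=0$.

**Lemma 2** *For every labeling $f$ there is an admissible point satisfying (5) with $\alpha^\top x\le\delta$ and $Y_b(y)=1$ for all $b$. It has $Z_e(z)\le W$ if $f$ satisfies $e$, and $Z_e(z)\le k$ otherwise.*

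**Proof** In block $(b,\varphi)$, set up in the periods congruent to $\varphi(f(b))$ modulo $k$. Then $Y_b(y)=1$ and every $k$-cell contains a setup. At each setup $t$, raise cumulative production to $\Lambda^t$. This gives $\alpha^\top x\le\delta$.

Let $z_\omega=0$ exactly when all cells owned by $\omega$ contain a setup. The plan meets these scenarios. Truncate cumulative production at their largest total demand. As for $z$-plans, this ensures $x_t\le M_ty_t$.

Suppose $f$ satisfies $e$ and $U$ contains the common label. Then $f(b_i)\in\tau_i^{-1}(U)$ for every $i$, so every cell owned by $(e,j,U)$ contains a setup. The other sets $U$ have $\mu_{(j-1)/k}$-measure $1-(j-1)/k$. Thus $Z_e(z)\le W$. For any star, $Z_e(z)\le\sum_jp_j<k$. □

### 4.2 A lower bound for sound distributions

A family of subsets of $[1,R]$ is *monotone* if it is closed under taking supersets. It is *determined by* $J$ if membership of $U$ depends only on $U\cap J$.

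We use Friedgut's junta theorem [8] combined with the Margulis-Russo formula (see [19, Chapters 8 and 10]), in the following form. For every $k$ and $\zeta'>0$ there is $L$, independent of $R$, with this property. If $\mathcal G$ is monotone, $1/k\le q\le1-1/k$ and $\frac{d}{dq}\mu_q(\mathcal G)\le k$, then $\mu_q(\mathcal G\triangle\mathcal J)\le\zeta'$ for some family $\mathcal J$ determined by at most $L$ labels. The next consequence is of a standard type (compare [4]).

**Lemma 3** *For every $\zeta\in(0,1)$ there is $L=L(k,\delta,\zeta)$ such that the following holds. If $\mathcal G$ is monotone, $j\in[2,k-1]$ and $\mu_{j/k}(\mathcal G)\le1-\delta$, then some family $\mathcal H$ determined by at most $L$ labels satisfies*
$$\mu_{(j-1)/k}(\mathcal H)\le1-\delta/2,\qquad\mu_{(j-1)/k}(\mathcal G\setminus\mathcal H)\le\zeta.$$

**Proof** By the mean value theorem, $\frac d{dq}\mu_q(\mathcal G)\le k$ at some $q$ between $(j-1)/k$ and $j/k$. Take $\mathcal J$ as above for $\zeta'=\delta\zeta/4$, determined by a set $J$. Let $\mathcal H$ consist of the sets $U$ for which the conditional $\mu_q$-probability of $\mathcal G$, given the trace $U\cap J$, exceeds $\zeta$. This family is monotone and determined by $J$.

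Lowering $q$ cannot increase these conditional probabilities, so $\mu_{(j-1)/k}(\mathcal G\setminus\mathcal H)\le\zeta$. Also $\zeta\mu_q(\mathcal H\setminus\mathcal J)\le\mu_q(\mathcal G\setminus\mathcal J)\le\zeta'$. Hence
$$\mu_{(j-1)/k}(\mathcal H)\le\mu_q(\mathcal H)\le\mu_q(\mathcal G)+\zeta'+\zeta'/\zeta\le1-\delta/2.\qquad\square$$

**Lemma 4** *There are $r$ and $\eta>0$, depending only on $k$ and $\delta$, with the following property. For every star system with $r$ arms, every $\eta$-sound $\nu$ and every admissible point,*
$$F_\nu(x,y)+Z_\nu(z)\ge V. \tag{19}$$

**Proof** Choose $r_0$ with $(1-\delta/2)^{r_0}\le\delta/2$. Let $r=\lceil r_0/\delta\rceil$ and $\zeta=\delta/(2r_0)$. Take an integer $L\ge1$ from Lemma 3, and let $\eta=\delta/(rkL)^2$.

If $X_{i-1}\ge\Lambda^i$ for some $i$, then $\alpha^\top x\ge\alpha_{i-1}\Lambda^i\ge k>V$, and we are done. Otherwise every cell $[i,i']$ owned by a scenario with $z_\omega=0$ contains a setup, because $X_{i'}\ge\Lambda^i>X_{i-1}$.

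For $b\in B$ and $j\in[j_0,k-1]$, let $\mathcal G_{bj}$ be the family of sets $A\subseteq[1,R]$ with this property: for every $\varphi$, each $j$-cell $I$ of block $(b,\varphi)$ with $\varphi(A)\subseteq\tilde I$ contains a setup. This family is monotone, and

$$z_{(e,j,U)}=0\ \Longrightarrow\ \tau_i^{-1}(U)\in\mathcal G_{b_ij}\ \text{ for all }i. \tag{20}$$

Let $j(b)$ be the least $j$ with $\mu_{j/k}(\mathcal G_{bj})>1-\delta$, and let $j(b)=k$ if there is none. We claim that

$$Y_b(y)\ge(1-\delta)\,k/j(b). \tag{21}$$

If $j(b)=k$, this holds because every $k$-cell contains a setup. Otherwise let $j=j(b)$, fix the position of a $j$-cell $I$ within a block, and draw $\varphi$ uniformly. The set $\varphi^{-1}(\tilde I)$ has distribution $\mu_{j/k}$. When it lies in $\mathcal G_{bj}$, that cell of block $(b,\varphi)$ contains a setup. So the block has at least $(1-\delta)k!/j$ setups on average, which gives (21).

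For $j_0\le j<j(b)$, apply Lemma 3 to $\mathcal G_{bj}$ to obtain $\mathcal H_{bj}$. For fixed $b$, all these families are determined by one set $J_b$ of at most $kL$ labels. Call a star *good* if the sets $\tau_i(J_{b_i})$, $i\in[1,r]$, are pairwise disjoint.

There are $kL$ labelings whose values at each $b$ include all of $J_b$. If a star is not good, then $\tau_i(f(b_i))=\tau_{i'}(f'(b_{i'}))$ for some $i\ne i'$ and some $f,f'$ among these labelings. By soundness, this has probability at most $r^2(kL)^2\eta=\delta$.

Fix a good star $e$. Order its arms so that $j(b_1)\ge\dots\ge j(b_r)$, and put $j^*=j(b_{r_0})$. Let $j_0\le j<j^*$ and draw $U$ from $\mu_{(j-1)/k}$. The $r_0$ events $\tau_i^{-1}(U)\in\mathcal H_{b_ij}$, $i\le r_0$, depend on disjoint sets of labels and are therefore independent. By (20) and Lemma 3,
$$\mu_{(j-1)/k}\{U:z_{(e,j,U)}=0\}\le(1-\delta/2)^{r_0}+r_0\zeta\le\delta.$$
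Consequently
$$Z_e(z)\ge(1-\delta)\sum_{j=j_0}^{j^*-1}p_j=(1-\delta)\Big(\frac k{j_0}-\frac k{j^*}\Big).$$
At least $(1-\delta)r$ arms have $j(b_i)\le j^*$, so (21) gives $\frac1r\sum_iY_{b_i}(y)\ge(1-\delta)^2k/j^*$. The sum of the two bounds is at least $(1-\delta)^2k/j_0$. Good stars have probability at least $1-\delta$, and (19) follows. □

From now on, $r$ and $\eta$ are those of Lemma 4.

### 4.3 Proof of Theorem 3

Kothari, Meka and Raghavendra [14, Corollary 1.3] show that a linear relaxation of Max-Cut with integrality gap bounded away from 2 needs size $2^{n^{\Omega(1)}}$. Every graph has a cut with at least half of the edge weight, so their result has the following form.

> For every $\eta'>0$ there are $a'>0$ and arbitrarily large $n$ with this property. Suppose a polytope $K'\subseteq[0,1]^{\binom n2}$ contains all cut vectors of the complete graph and has size less than $2^{n^{a'}}$. Then there are $\xi\in K'$ and a probability distribution $\psi$ on the edges such that $\psi^\top\xi\ge1-\eta'$, while every cut has $\psi$-weight at most $\frac12+\eta'$.

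Choose $d$ with $(3/4)^d\le\eta/2$, and let $\eta'=\min\{\eta/4,\ \delta/(krd)\}$. For $n$ as above, let $B=[1,n]^d$, and use the label set $\mathbb F_2^d$. There is one star for each $(v,b_1,\dots,b_r)\in B^{r+1}$. Its permutation $\tau_i$ adds the indicator vector of the coordinates in which $b_i$ and $v$ differ. In each such coordinate the two entries form an edge, which we say the star *uses*. Used edges are counted with multiplicity.

Form the instance of Sect. 4.1. Give scenario $0$ probability $1-\varepsilon$, and divide $\varepsilon$ equally among the others. Then $mT$ is polynomial in $n$. Every scenario owns the $k$-cells, so $Q_t=D_{0t}$. Thus each point of $\bar P^0$ becomes admissible when $z_0$ is set to 0. Inequality (19) has nonnegative coefficients and does not involve $z_0$. It is therefore valid on $\bar C$ for every $\eta$-sound $\nu$.

Let $K$ be a polyhedral $(c,\rho)$-relaxation. After projecting out $s$, we may assume that it lies in the space $(x,y,z)$. Let $K'$ consist of the $\xi\in[0,1]^{\binom n2}$ for which some $(x,y,z)\in K$ satisfies

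$$\alpha^\top x\le\delta,\qquad Y_b(y)\le1,\qquad Z_e(z)\le W+k\sum_{g\text{ used by }e}(1-\xi_g) \tag{22}$$

for all $b$ and $e$. The size of $K'$ exceeds that of $K$ by at most a polynomial in $n$.

A cut is a map $[1,n]\to\mathbb F_2$, and applying it coordinatewise gives a labeling of $B$. This labeling satisfies every star whose used edges are all cut. The corresponding point of Lemma 2 lies in $\bar P\subseteq K$, so $K'$ contains all cut vectors.

Suppose that $K'$ has size less than $2^{n^{a'}}$. Take $\xi$ and $\psi$ as above, and a point $(x,y,z)\in K$ satisfying (22). Let $A$ be the transition operator of the random walk with edge weights $\psi$, acting on $L^2$ of the distribution proportional to weighted degree. Define $\nu$ as follows. Draw the $d$ coordinates of $v$ independently from this distribution. Then, independently for each arm and coordinate, obtain the entry of $b_i$ by staying at the entry of $v$ with probability $1/2$ and taking one step of the walk otherwise.

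*The distribution $\nu$ is $\eta$-sound.* For a function $\chi$ on the vertices with $|\chi|\le1$, the form $\langle\chi,A\chi\rangle$ is multilinear in the values of $\chi$. It is therefore minimized at a $\pm1$ function, and the bound on cuts gives $\langle\chi,A\chi\rangle\ge-2\eta'$. The operators $A_\pm=(\mathrm{Id}\pm A)/2$ are self-adjoint, have spectrum in $[0,1]$, and preserve the bound $|\chi|\le1$. In particular,

$$\|A_-\chi\|^2\le\langle\chi,A_-\chi\rangle\le\tfrac12\|\chi\|^2+\eta'. \tag{23}$$

For $J\subseteq[1,d]$, let $A_J$ act on functions on $B$ as $A_-$ in the coordinates of $J$ and as $A_+$ in the others. Apply (23) in one coordinate at a time, averaging over the remaining coordinates. This gives $\|A_J\chi\|^2\le2^{-|J|}+2\eta'$ whenever $|\chi|\le1$.

For a labeling $f$, let $\chi^f_J(b)=(-1)^{\sum_{l\in J}f(b)_l}$. Given $v$, the expectation of $(-1)^{\sum_{l\in J}\tau_i(f(b_i))_l}$ is $(A_J\chi^f_J)(v)$, and different arms are independent. Expanding the indicator of equality in characters and using Cauchy-Schwarz, we obtain for $i\ne i'$
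$$\nu\{\tau_i(f(b_i))=\tau_{i'}(f'(b_{i'}))\}=2^{-d}\sum_J\langle A_J\chi^f_J,A_J\chi^{f'}_J\rangle\le(3/4)^d+2\eta'\le\eta.$$

*The contradiction.* Each step of the walk uses an edge with distribution $\psi$. Hence (22) gives
$$F_\nu(x,y)\le1+\delta,\qquad Z_\nu(z)\le W+krd\,\eta'/2\le W+\delta.$$
Since $(cx,cy,\rho z)\in\bar C$, inequality (19) yields $V\le c(1+\delta)+\rho(W+\delta)$, contrary to (18).

Thus $K$ has size at least $2^{n^{a'}}-n^{O(1)}$. This is at least $2^{(mT)^a}$ for a suitable $a>0$ and large $n$. □

### 4.4 Proof of Theorem 4

A unique game is a bipartite multigraph with sides $B$ and $B'$, with a permutation $\tau$ of $[1,R]$ on each edge $(b,v)$. A labeling of the vertices satisfies that edge if $\tau$ maps the label of $b$ to the label of $v$. The value of the game is the largest fraction of edges that one labeling satisfies. The Unique Games Conjecture [12], which is the main theorem of [20], states that for every $\eta'\in(0,1/2)$ there is $R$ for which it is NP-hard to distinguish value at least $1-\eta'$ from value at most $\eta'$.

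Take $\eta'=\min\{\eta,\delta/(kr)\}$. Given a game, draw $v\in B'$ with probability proportional to its degree, and then draw $r$ independent uniform edges at $v$. This defines a distribution $\nu$ on polynomially many stars, in which each arm is a uniform edge.

Form the instance of Sect. 4.1 with objective $F_\nu/(1+\delta)$ and $\varepsilon=(W+\delta)/(2k)$. For $\omega\ne0$, let $\pi_\omega$ be the coefficient of $z_\omega$ in $Z_\nu$ divided by $2k$. Scenario $0$ receives the remaining probability, which exceeds $1/2$. All data have polynomial encoding length.

If the game has value at least $1-\eta'$, some labeling satisfies a random star with probability at least $1-r\eta'$. Lemma 2 gives a point with $F_\nu\le1+\delta$ and $Z_\nu\le W+kr\eta'\le W+\delta$. This point is feasible for SLS and costs at most 1.

If the game has value at most $\eta'$, then $\nu$ is $\eta$-sound. Indeed, given $f$ and $f'$, label $B$ by $f$, and label each $v\in B'$ by $\tau(f'(b))$ for a random edge $(b,v)$ with permutation $\tau$. The expected fraction of satisfied edges equals the agreement probability in the definition of soundness.

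In this case every plan satisfies
$$F_\nu(x,y)+2k\cdot\text{risk}\ge V.$$
For plans that meet scenario $0$ this is Lemma 4, and for the others it holds because $2k\pi_0>k>V$. Taking expectations, a randomized plan of risk at most $\rho\varepsilon$ has
$$\mathbb EF_\nu\ge V-\rho(W+\delta)>c(1+\delta)$$
by (18). Its cost therefore exceeds $c$. □

## 5 Conclusions

The $(\gamma,\ell,S)$ inequalities close the gap that the CC-$(\ell,S)$ inequalities leave at binary scenario vectors. At fractional scenario vectors they attain the factor $\kappa(\rho)$, as does L-SLS with inventories included, and no compact linear relaxation does better in the worst case.

Several questions remain. For single plans, our results place the best polynomial-time cost factor between $\kappa(\rho)$ and $\rho/(\rho-1)$ but do not determine it. The lower bounds use exponentially large demands and time-varying costs, so better guarantees may hold for stationary data. We do not know the complexity of exact separation over all $(\gamma,\ell,S)$ inequalities. Finally, we have not tested the inequalities computationally, and Algorithm 1 would be a natural starting point for such a study.
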